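# Asymptotically optimal designs for surface interpolation in tensor product spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the choice of $N$ points at which to observe, without noise, a function on the $d$-dimensional unit cube. Micchelli and Wahba bounded the interpolation error of every design from below in terms of the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of the reproducing kernel. For tensor products of Sobolev spaces their bound $\lambda_{N+1}$ on the squared worst-case error is now known to have the right order.

We show that for every fixed $d\ge2$ this bound is attained up to a factor $1+o(1)$. More precisely, there are designs for which the $j$th eigenvalue of the error covariance is $\lambda_{N+j}(1+o(1))$, uniformly in $j$. Thus $N$ function values are asymptotically as good as the best $N$ linear functionals, leading constant included. The result covers periodic spaces of real order $m>1/2$ and nonperiodic spaces of integer order $m\geq 1$, provided the univariate norm dominates $\|f^{(m)}\|_{L_2}$ and the univariate eigenvalues are asymptotic to $(\pi\nu)^{-2m}$. The proof establishes existence and gives no rate for the $o(1)$ term.

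## 1. Introduction.

A real function $f$ on $T=[0,1]^d$ is to be reconstructed from its exact values on a set $T_N$ of $N$ points, the design. An experimenter who could measure arbitrary linear functionals would instead observe the leading coefficients of an eigenfunction expansion of $f$. We ask how much is lost by having to use points.

Let $H_K$ be a Hilbert space with reproducing kernel $K$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $K$ on $L_2(T)$. We write $\|\cdot\|$ for the $L_2$ norm and $P_Nf$ for the minimal norm interpolant on $T_N$. The functions in $H_K$ that vanish on $T_N$ form a subspace $V$, and we denote the eigenvalues of its kernel by $\lambda_1(T_N)\ge\lambda_2(T_N)\ge\dots$. They are the squared singular values of the embedding of $V$ in $L_2$.

These numbers govern both of the usual design criteria. In the Bayesian approach $f$ is a centered Gaussian field with covariance $K$, the kernel of $V$ is its covariance given the data, and the integrated mean square error is
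$$J(T_N)=\sum_{j\ge1}\lambda_j(T_N).$$
In the deterministic approach one considers the class $\mathcal C=\{K\varphi:\|\varphi\|\le1\}$, and by duality
$$\sup_{g\in\mathcal C}\|g-P_Ng\|_K^2=\sup_{\|f\|_K\le1}\|f-P_Nf\|^2=\lambda_1(T_N).$$
The infimum of $\lambda_1(T_N)^{1/2}$ over all designs is called the $N$th sampling number. Since $V$ has codimension at most $N$,
$$\lambda_{N+j}\le\lambda_j(T_N)\le\lambda_j. \tag{1.1}$$
This contains the lower bounds $J(T_N)\ge\sum_{i>N}\lambda_i$ and $\lambda_1(T_N)\ge\lambda_{N+1}$ of Micchelli and Wahba [13, Theorems 1 and 2].

Throughout, $H_K=\otimes^dH_Q$, where $H_Q$ is a reproducing kernel Hilbert space on $[0,1]$ of one of the following kinds.

(a) $m>1/2$ is real and $H_Q$ is contained in the periodic Sobolev space of order $m$.

(b) $m\ge1$ is an integer and $H_Q\subset W_2^{(m)}[0,1]$.

In both cases we assume that
$$\|f^{(m)}\|\le\|f\|_Q\quad(f\in H_Q),\qquad \lambda_\nu(Q)=(\pi\nu)^{-2m}(1+o(1)), \tag{1.2}$$
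where in case (a) $\|f^{(m)}\|^2$ means $\sum_\nu|2\pi\nu|^{2m}|\hat f(\nu)|^2$. Examples are the periodic kernel of [13, Section 3], the space $W_2^{(m)}[0,1]$ with squared norm $\sum_{l\le m}\|f^{(l)}\|^2$, and the covariance of Brownian motion. By a theorem of Kühn, Sickel and Ullrich [12], in the form given by Krieg [10, Theorem 2], the second condition in (1.2) implies
$$\lambda_N=\left(\frac{(\log N)^{d-1}}{\pi^d\,(d-1)!\,N}\right)^{2m}(1+o(1)). \tag{1.3}$$

Micchelli and Wahba left open whether the order (1.3) is attainable for $d>1$. They conjectured that even the value $\lambda_{N+1}(1+o(1))$ is attained, and proposed Hammersley points for the purpose.

The question of the order has since been settled. The sparse grids of Smolyak [16] miss it by a power of $\log N$. After work of Krieg and Ullrich [11] and of Nagel, Schäfer and Ullrich [14], it was proved by Dolbeault, Krieg and Ullrich [7] that $\inf\lambda_1(T_N)=O(\lambda_N)$. Chkifa, Dolbeault, Krieg and Ullrich [4, Corollary 12] obtained moderate constants, in particular
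$$\inf_{T_{2n}}\lambda_1(T_{2n})^{1/2}\le5\Big(\lambda_{n+1}^{1/2}+\Big(\frac1{2n}\sum_{i>n+1}\lambda_i\Big)^{1/2}\Big) \tag{1.4}$$
for every kernel of finite trace whose space embeds injectively in $L_2$. Explicit designs of the optimal order for the periodic spaces were found by Käßemodel, Neumayer and Ullrich [9] and by Dũng [8]. All of these results leave a constant factor between the upper and lower bounds. Our main result removes it.

**Theorem 1.** *Let $d\ge2$ and $H_K=\otimes^dH_Q$, where $H_Q$ satisfies (a) or (b), and (1.2). There are designs $T_N$ and numbers $\varepsilon_N\to0$ such that*
$$\lambda_{N+j}\le\lambda_j(T_N)\le(1+\varepsilon_N)\lambda_{N+j}\qquad\text{for all }j\ge1.$$
*In particular,*
$$\inf_{T_N}\ \sup_{g\in\mathcal C}\|g-P_Ng\|_K^2=\lambda_{N+1}(1+o(1)),\qquad \inf_{T_N}J(T_N)=(1+o(1))\sum_{i>N}\lambda_i .$$

So the value conjectured in [13] is the true optimum, although our designs are not Hammersley sets. By (1.3), the sampling numbers have the asymptotic constant $(\pi^d(d-1)!)^{-m}$. The theorem is false for $d=1$: for Brownian motion the least value of $J(T_N)$ is asymptotic to $1/(6N)$, whereas $\sum_{i>N}\lambda_i\sim1/(\pi^2N)$.

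Theorem 1 rests on the fact that the Fourier coefficients in a hyperbolic cross can be bought for one function value each, with a total error negligible beside the truncation error. Let $P_{\Lambda_r}$ be the orthogonal projection onto the frequencies in
$$\Lambda_r=\{k\in\mathbb Z^d:|k_1\cdots k_d|\le r\}.$$
Let $N(r)$ be the number of $k\in\Lambda_r$ with no zero coordinate, so that $N(r)\sim2^dr(\log r)^{d-1}/(d-1)!$ by [10, Lemma 1]. Finally, let $|f|_s$ be the discrete norm of mixed smoothness $s$ defined in (2.1) below.

**Theorem 2.** *Let $d\ge2$, $1/2<s<1$ and $\varepsilon>0$. For all sufficiently large $r$ there is a design of at most $(1+\varepsilon)N(r)$ points such that every continuous $f$ vanishing on it satisfies*
$$\|P_{\Lambda_r}f\|\le\varepsilon\,r^{-s}|f|_s .$$

In Section 2 we deduce Theorem 1 from Theorem 2. Section 3 contains the central argument, which concerns a design problem on a finite set. Two designs are joined along closed alternating paths, so that each additional point yields one prescribed functional exactly. Joining disturbs the data of the two designs, so we first make them insensitive to the disturbance. Section 4 transfers the result to the cube. Section 5 is a quadrature estimate needed for the very low frequencies, and its method comes from [8, 9]. Theorem 2 is proved in Section 6, and Section 7 lists some questions that remain.

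## 2. Attaining the lower bounds.

For a multi-index put $|\mathbf j|=\sum|j_i|$. Inequalities between multi-indices, and the addition of a scalar, are meant coordinatewise. A *box of shape* $\mathbf j\geq 0$ is a product of half-open dyadic subintervals of $[0,1)$ of lengths $2^{-j_i}$. The lower corners of these boxes form the *grid of shape* $\mathbf j$, and $\lfloor t\rfloor_{\mathbf j}$ is the lower corner of the box containing $t$.

In one variable let $I_jf(t)=f(\lfloor t\rfloor_j)$, with $I_j=0$ for $j<0$ and $I_\infty=I$, and put $\delta_j=I_j-I_{j-1}$. Bold subscripts denote tensor products. The $\delta_{\mathbf j}$ are projections, and $\delta_{\mathbf j}\delta_{\mathbf k}=0$ for $\mathbf j\ne\mathbf k$. For $1/2<s<1$ and continuous $f$ set
$$f_{\mathbf j}=\delta_{\mathbf j}f,\qquad\beta_{\mathbf j}=2^{s|\mathbf j|}\|f_{\mathbf j}\|,\qquad|f|_s^2=\sum_{\mathbf j\ge0}\beta_{\mathbf j}^2,\qquad\sigma=s-\tfrac12 . \tag{2.1}$$
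We always suppose $|f|_s<\infty$. The function $f_{\mathbf j}$ is constant on boxes of shape $\mathbf j$, so $\|f_{\mathbf j}\|_\infty\le2^{-\sigma|\mathbf j|}\beta_{\mathbf j}$. Hence $\sum f_{\mathbf j}$ converges absolutely and uniformly to $f$ on $[0,1)^d$, and
$$\sum_{\mathbf a<\mathbf j\le\mathbf b}f_{\mathbf j}=\bigotimes_i(I_{b_i}-I_{a_i})f, \tag{2.2}$$
where some $b_i$ may be infinite.

Let $\Phi_l$ be the projection onto the frequencies $2^{l-1}\le|k|<2^l$ for $l\geq1$, and let $\Phi_0$ be the projection onto the constants. By Young's inequality we mean $\|a*b\|_{\ell_2}\le\|a\|_{\ell_1}\|b\|_{\ell_2}$ on $\mathbb Z^d$.

**Lemma 1.** *If $1/2<s<\min(1,m)$, then $r^{-s}|f|_s\le C(\|f\|+r^{-m}\|f\|_K)$ for all $f\in H_K$ and $r\ge1$.*

*Proof.* By the closed graph theorem $H_Q$ embeds continuously in its Sobolev space, and the same then holds for the tensor powers.

Consider case (a). For $j\ge1$, $\|\delta_j\phi\|^2$ is at most the mean of $|\phi(t)-\phi(t-2^{-j})|^2$ over the grid of step $2^{-j}$. A residue class modulo $2^j$ contains at most $1+2^{l+1-j}$ frequencies with $|k|<2^l$. The discrete Parseval identity therefore gives
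$$\|\delta_j\Phi_l\|\le C\min(2^{l-j},2^{(l-j)/2}),$$
and this also holds for $j=0$. Taking tensor products and using Young's inequality, we get $|f|_s^2\le C\sum2^{2s|\mathbf l|}\|\Phi_{\mathbf l}f\|^2$. It remains to apply $x^{2s}\le1+x^{2m}$ with $x=2^{|\mathbf l|}/r$.

In case (b), apply in each variable an extension to functions of period 2 that is bounded in both $L_2$ and $W_2^{(m)}$. This gives a function $F$ of period 1 with $f(t)=F(t/2)$. In one variable $\delta_0f=\delta_0F$, and $\delta_jf(t)=\delta_{j+1}F(t/2)$ for $j\ge1$. Thus $|f|_s\le C|F|_s$, and the periodic estimate applies. ∎

*Proof of Theorem 1, assuming Theorem 2.* Fix $s$ as in Lemma 1 and a small $\varepsilon>0$. We start from the design of Theorem 2.

We first associate with $f\in H_K$ a periodic function $f^0$. In case (a), $f^0=f$. In case (b) we use the Bernoulli polynomials $B_l$ as in [5], and put
$$\mathcal Pf=\sum_{l=0}^{m-1}\big(f^{(l)}(1)-f^{(l)}(0)\big)\frac{B_{l+1}}{(l+1)!},\qquad f^0=\otimes^d(I-\mathcal P)f .$$
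In one variable $f-\mathcal Pf$ is periodic with its first $m-1$ derivatives, and its $m$th derivative differs from $f^{(m)}$ by a constant. By (1.2) and tensorization, in both cases
$$\sum_{k_1\cdots k_d\ne0}\big((2\pi)^d|k_1\cdots k_d|\big)^{2m}|\widehat{f^0}(k)|^2\le\|f\|_K^2. \tag{2.3}$$

In case (b) we add $o(N(r))$ points to the design so that
$$\|f-f^0\|\le\varepsilon r^{-m}\|f\|_K \tag{2.4}$$
whenever $f$ vanishes on it. The difference $f-f^0$ is a fixed finite sum of products of two factors. One is a polynomial in a nonempty set $S$ of variables. The other is a trace, obtained from $f$ by differentiating fewer than $m$ times in each variable in $S$ and setting these variables equal to 0 or 1.

By (1.3) and (1.4) in dimension $d-|S|\le d-1$, there is a set $X_S$ of at most $r(\log r)^{d-3/2}$ points such that functions in the unit ball of $\otimes^{d-|S|}W_2^{(m)}$ vanishing on $X_S$ have $L_2$ norm $O(r^{-m}(\log r)^{-m/2})$. If $|S|=d$, let $X_S$ be a single point. Add to the design the sets
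$$\{l\tau,\ 1-l\tau:0\le l<m\}^S\times X_S .$$
If the derivatives in a trace are replaced by one-sided difference quotients of step $\tau$, the resulting function vanishes on $X_S$. As $\tau\to0$ these quotients converge to the derivatives in the norm dual to $W_2^{(m)}$. So (2.4) holds for large $r$ and sufficiently small $\tau=\tau(r)$.

Now let $f$ vanish on the design, and write
$$f=Af+Rf,\qquad Af=(I-P_{\Lambda_r})f^0,\qquad Rf=P_{\Lambda_r}f+(I-P_{\Lambda_r})(f-f^0).$$
Theorem 2, Lemma 1 and (2.4) give $\|Rf\|\le C\varepsilon(\|f\|+r^{-m}\|f\|_K)$. By (2.3), $\|f\|\le\|Rf\|+r^{-m}\|f\|_K$. For small $\varepsilon$ it follows that $\|Rf\|\le C\varepsilon r^{-m}\|f\|_K$.

Let $\mu_1\ge\mu_2\ge\dots$ be the numbers $((2\pi)^d|k_1\cdots k_d|)^{-m}$ with $k_1\cdots k_d\ne0$. By (1.3) and the formula for $N(r)$ we have $\mu_i^2\sim\lambda_i$. By (2.3) the $j$th singular value of $A$ is at most $\mu_{N(r)+j}$.

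Given a large $N$, choose $r$ with $N(r)\sim N/(1+3\varepsilon)$ and complete the design to $N$ points. Fix $\kappa\ge1$. For $j\le\kappa N$ and large $N$, (1.3) gives
$$\lambda_j(T_N)^{1/2}\le\mu_{N(r)+j}+C\varepsilon r^{-m}\le(1+C\varepsilon\kappa^m)\lambda_{N+j}^{1/2},$$
with $C$ independent of $\varepsilon$ and $\kappa$. For $j>\kappa N$, (1.1) and (1.3) give
$$\lambda_j(T_N)\le\lambda_j\le(1+o(1))(1+1/\kappa)^{2m}\lambda_{N+j},$$
uniformly in $j$. Take $\kappa$ large and then $\varepsilon$ small. A diagonal choice of the designs completes the proof. ∎

## 3. A design problem on a finite set.

Let $B\ge2$, $Z=\mathbb Z/B\mathbb Z$ and $\Omega_\ell=Z^\ell\times Z^\ell$. In this section $\|\cdot\|$ refers to the uniform probability measure. Let $\mathcal F_\ell$ be the space of real functions on $\Omega_\ell$ of the form
$$F(x,y)=\sum_{p=1}^\ell\phi_p(x_1,\dots,x_p;\,y_p,\dots,y_\ell).$$
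The $p$th *interaction* $F_p$ is obtained from $F$ by subtracting the mean over $x_p$ and then the mean over $y_p$. Only $\phi_p$ contributes to it. Thus, for each of the $B^{\ell-1}$ values of $(x_{<p},y_{>p})$, $F_p$ is a $B\times B$ matrix with zero row and column sums.

Fix a $q$-dimensional space $\mathcal S$ of such matrices, with orthogonal projection $\Pi$, and put
$$\|F\|_*^2=\sum_p\|F_p\|^2,\qquad\|F\|_{\mathcal S}^2=\sum_p\|\Pi F_p\|^2 .$$
A design $X$ is a list of points of $\Omega_\ell$, possibly with repetitions. Its *cost* is $|X|/(\ell B^{\ell-1})$. It has *error at most* $\eta$ if $\|F\|_{\mathcal S}\le\eta\|F\|_*$ for all $F\in\mathcal F_\ell$ vanishing on $X$. Measuring all the $\Pi F_p$ by arbitrary functionals would have cost $q$.

**Theorem 3.** *For every $B$, $\mathcal S$ and $\eta>0$ there are an $\ell$ and a design in $\Omega_\ell$ with cost at most $q+3B$ and error at most $\eta$.*

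We begin with two observations. First, if $X$ has error at most $\eta$, there is a constant $C_X$ such that
$$\|F\|_{\mathcal S}\le\eta\|F\|_*+C_X\min_{u,v}\max_{(x,y)\in X}|F(x,y)-u(x)-v(y)|,\qquad F\in\mathcal F_\ell. \tag{3.1}$$
Indeed, $u(x)+v(y)$ belongs to $\mathcal F_\ell$ and has no interactions, and restriction to $X$ has a linear right inverse on its range.

Second, $\ell$ can be replaced by any multiple $R\ell$ without increasing cost or error. Split the variables into $R$ consecutive blocks $t^i=(x^i,y^i)\in\Omega_\ell$. For each $i$ take all points with $t^i\in X$, with $y^{i'}=0$ for $i'<i$, and with $x^{i'}=0$ for $i'>i$.

We also need the dual set sparsification lemma of Boutsidis, Drineas and Magdon-Ismail [3], which extends [2]; see also [4, Proposition 2 and Theorem 3]. Let $E'$ and $E''$ be subspaces of $L_2(\mu)$, where $\mu$ is a probability on a finite set, and let $n>\dim E''$. Then there are $n$ points $t_i$ and weights $w_i\ge0$ such that
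$$\begin{aligned}\sum w_iG(t_i)^2&\ge\big(1-\sqrt{\dim E''/n}\big)^2\|G\|_\mu^2&&(G\in E''),\\ \sum w_iG(t_i)^2&\le\big(1+\sqrt{\dim E'/n}\big)^2\|G\|_\mu^2&&(G\in E').\end{aligned} \tag{3.2}$$

The next lemma makes a part of the design, of size proportional to $\theta$, insensitive to errors in the data. What matters is that the price is only of order $\theta^2$.

**Lemma 2.** *Let $k\ge2$, and let the set $X_1\subset\Omega_k$ have cost $c_1\ge2B$ and error at most $\eta$. Suppose $X_1$ is the support of a probability $\mu_1$ whose marginals in $x$ and in $y$ are uniform. Let $0<\theta<1$. For all sufficiently large multiples $\ell$ of $k$ with $\theta\ell$ an integer, there is a design $X=X'\cup X''$ in $\Omega_\ell$ such that:*

*(i) its cost is at most $c_1+10B\theta^2$;*

*(ii) every $x\in Z^\ell$ is the first component of exactly $\theta\ell$ entries of $X'$;*

*(iii) if $F\in\mathcal F_\ell$ vanishes on $X''$, then, with $C$ independent of $\ell$,*
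$$\|F\|_{\mathcal S}\le\eta\|F\|_*+C\ell^{-1/2}\Big(B^{-\ell}\sum_{t\in X'}F(t)^2\Big)^{1/2}.$$

*The same holds with the second component $y$ in place of $x$ in (ii).*

*Proof.* Let $\ell=Rk$, and let $\mu=\mu_1^{\otimes R}$ on $X_1^R\subset\Omega_\ell$. Let $E\subset L_2(\mu)$ be the sum, over $i=1,\dots,R$, of the spaces of functions of $(x^{<i},t^i,y^{>i})$. It contains the restriction of $\mathcal F_\ell$, and
$$\dim E\le R|X_1|B^{\ell-k}=c_1\ell B^{\ell-1}.$$

Let $E_i$ consist of those functions of $(x^{<i},t^i,y^{>i})$ which, in the variable $t^i$, are $\mu_1$-orthogonal to every $u(x^i)+v(y^i)$. For $i'\neq i$, a function of $(x^{<i'},t^{i'},y^{>i'})$ depends on $t^i$ only through $x^i$ or only through $y^i$. Consequently the $E_i$ are mutually orthogonal, and the projection of $F\in E$ onto $E_i$ is obtained by removing its best approximation $u(x^i)+v(y^i)$ in the variable $t^i$.

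Apply (3.1) for $X_1$ in the variable $t^i$, take the mean square over the other blocks, and sum over $i$. The interactions in block $i$ involve the other blocks only through $(x^{<i},y^{>i})$, which is uniformly distributed under $\mu$. So Minkowski's and Bessel's inequalities give
$$\|F\|_{\mathcal S}\le\eta\|F\|_*+C\|F\|_\mu,\qquad F\in\mathcal F_\ell, \tag{3.3}$$
with $C$ independent of $R$.

The orthogonal complement of the functions $u(x)+v(y)$ in $L_2(\mu_1)$ has dimension $n_1\ge|X_1|-2B^k\ge kB^k$. Write the diagonal of its reproducing kernel as $n_1\chi$, so that $\int\chi\,d\mu_1=1$. The space $\bigoplus E_i$ has dimension $M=Rn_1B^{\ell-k}\ge\ell B^\ell$. Its reproducing kernel $\Psi$ satisfies
$$\Psi(t,t)=\frac MR\sum_{i=1}^R\chi(t^i),\qquad\iint\Psi^2\,d\mu\,d\mu=M .$$

For each $x$ draw $\theta\ell$ points from the conditional distribution $\mu(\cdot\,|\,x)$, all independently. These $M'=\theta\ell B^\ell$ points form $X'$, and their distributions add up to $M'\mu$. For the matrix $\mathbf G=(\Psi(t,t')/M)_{t,t'\in X'}$ we get, in the Hilbert–Schmidt norm,
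$$\mathbb E\|\mathbf G-I\|_{HS}^2\le M'\,\frac{\operatorname{Var}\chi}{R}+\frac{M'^2}{M}\le2\theta^2\ell B^\ell$$
when $R$ is large. Fix an outcome obeying this bound. At most $8\theta^2\ell B^\ell$ eigenvalues of $\mathbf G$ are then below $1/2$.

On $\bigoplus E_i$ the quadratic form $\sum_{X'}F(t)^2$ has the same nonzero eigenvalues as $M\mathbf G$. Consider this form on all of $E$, and let $E'$ be the span of its eigenvectors with eigenvalue at least $M/2$. By the minimax principle,
$$\dim E'\ge M'-8\theta^2\ell B^\ell,\qquad\sum_{t\in X'}F(t)^2\ge\tfrac12\ell B^\ell\|P_{E'}F\|_\mu^2\quad(F\in E). \tag{3.4}$$

Let $X''$ be given by (3.2) with $E''=E\ominus E'$ and $n=\dim E''+\lceil\theta^2\ell B^\ell\rceil$. Then $|X|\le\dim E+10\theta^2\ell B^\ell$, which is (i). If $F\in E$ vanishes on $X''$, its components in $E'$ and $E''$ take opposite values there. Since $\dim E/(n-\dim E'')\le c_1/(B\theta^2)$, (3.2) gives $\|F\|_\mu\le C\|P_{E'}F\|_\mu$ with $C$ independent of $R$. Together with (3.3) and (3.4) this proves (iii). For the last assertion, condition on $y$ instead of $x$. ∎

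*Proof of Theorem 3.* Replacing $\Pi$ by a nearby projection $\Pi'$ changes the error by at most $\|\Pi-\Pi'\|$. So we may assume that $q\geq1$ and that $\mathcal S$ has a basis of integer matrices.

Let $e_{\xi,\upsilon}$ be the matrix units. Each basis matrix $\psi$ can be written as
$$\psi=\sum_{i=1}^{n_\psi}(e_{\xi_i,\upsilon_i}-e_{\xi_i,\upsilon_{i+1}}), \tag{3.5}$$
with the index $i$ read cyclically. Indeed, an integer matrix with zero row and column sums is a sum of matrices $e_{\xi,0}-e_{\xi,\upsilon}+e_{\xi',\upsilon}-e_{\xi',0}$. These have the form (3.5) with $\upsilon_1=0$, and so they can be concatenated. Closed alternating paths of this kind are the "lightning bolts" of the theory of approximation by sums $u(x)+v(y)$; see [1, 6]. Put $\kappa=\sum_\psi n_\psi$.

Let $c^*$ be the infimum of those $c\ge2B$ for which there are designs of cost at most $c$ and arbitrarily small error. The design $\Omega_1$ shows that $c^*\le B^2$. It suffices to prove $c^*\le q+2B$.

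Fix a rational $\theta\in(0,1)$ and $\eta>0$. Take a design in some $\Omega_k$ with cost at most $c^*+\theta^2$ and error at most $\eta$. By the second observation above, $k$ may be as large as we please. Delete repetitions and regard the design as a bipartite graph on two copies of $Z^k$. Add a Hamiltonian cycle, which costs at most $2B/k$, and further points if needed, so that the cost $c_1$ satisfies $2B\le c_1\le c^*+2\theta^2$.

Every edge now lies in a perfect matching, because deleting its endpoints from the cycle leaves paths with even numbers of vertices. The average of the uniform measures on these matchings serves as $\mu_1$. Lemma 2 provides designs $X_L$ and $X_R$ in $\Omega_\ell$, the first satisfying (ii) for $x$ and the second for $y$. We choose $\ell$ so that $\ell_0=\theta\ell/\kappa$ is an integer.

We now build a design in $\Omega_{\ell+\ell_0+\ell}$, whose variables we group as $(x^L,y^L)$, $(x,y)$, $(x^R,y^R)$. The following construction is carried out for each value of $(x^L,y^R)$. Abbreviate a point as $(y^L;x,y;x^R)$. For $F\in\mathcal F_{2\ell+\ell_0}$ we have
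$$F(y^L;x,y;x^R)=A(y^L,y)+G(x,y)+A'(x^R,x),$$
where $G=F(0;\cdot,\cdot;0)\in\mathcal F_{\ell_0}$ and $A(0,y)=A'(0,x)=0$.

Let $\alpha$ run over the entries of $X_L$ with first component $x^L$, each standing for its value of $y^L$. Let $\alpha'$ run over the entries of $X_R$ with second component $y^R$, each standing for its value of $x^R$. Begin with the points
$$(\alpha;y,y;0),\qquad(0;x,x;\alpha'),\qquad x,y\in Z^{\ell_0}, \tag{3.6}$$
together with the $(\ell_0+1)B^{\ell_0}$ points $(0;x,y;0)$ for which $y-x$ is zero or a unit coordinate vector. If $F$ vanishes at the latter points, then $G(y,y)=0$. Its vanishing at a point (3.6) then says that $A(\alpha,y)=0$, respectively $A'(\alpha',x)=0$.

For $p\le\ell_0$ and $z\in Z^{\ell_0-1}$, let $z[\xi]$ be $z$ with $\xi$ inserted in place $p$, and put $G^{p,z}(\xi,\upsilon)=G(z[\xi],z[\upsilon])$. This matrix vanishes for $\upsilon-\xi\in\{0,1\}$, and no nonzero matrix $u(\xi)+v(\upsilon)$ does so. Therefore
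$$\max|G^{p,z}|\le C_B\|G_p^z\|, \tag{3.7}$$
where $G_p^z$ is the matrix given by the interaction $G_p$ at $(x_{<p},y_{>p})=z$.

By (ii) we can assign distinct entries $\alpha_i$ of $X_L'$, and distinct entries $\alpha_i'$ of $X_R'$, to the $\kappa\ell_0$ triples $(p,\psi,i)$. For each $p$, $\psi$ and $z$, remove the points (3.6) belonging to the pairs $(\alpha_i,z[\upsilon_i])$ with $i\ne1$, and to all the pairs $(\alpha_i',z[\xi_i])$. In their place put
$$(\alpha_i;\,z[\xi_i],z[\upsilon_i];\,\alpha_i'),\qquad(\alpha_{i+1};\,z[\xi_i],z[\upsilon_{i+1}];\,\alpha_i'),\qquad i=1,\dots,n_\psi .$$
No pair is used twice, so each exchange lengthens the list by exactly one point.

Suppose $F$ vanishes on the new design. With $A_i=A(\alpha_i,z[\upsilon_i])$ and $A'_i=A'(\alpha'_i,z[\xi_i])$ we have
$$A_1=0,\qquad A_i+G^{p,z}(\xi_i,\upsilon_i)+A_i'=0,\qquad A_{i+1}+G^{p,z}(\xi_i,\upsilon_{i+1})+A_i'=0 .$$
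Subtracting the last two equations and summing over $i$ shows that $G^{p,z}$ is orthogonal to $\psi$. Thus $\Pi F_p=0$ at every place $p$ of the middle group.

Solving the equations successively gives $|A_i|,|A'_i|\le2\kappa\max|G^{p,z}|$. All other values $A(\alpha,y)$ and $A'(\alpha',x)$ are zero, including all those belonging to $X_L''$ and $X_R''$. By (3.7),
$$B^{-\ell_0}\sum_{y}\sum_\alpha A(\alpha,y)^2\le C\|G\|_*^2, \tag{3.8}$$
with $C$ depending only on $B$ and $\kappa$. The same holds for $A'$. The mean of $\|G\|_*^2$ over $(x^L,y^R)$ is at most $\|F\|_*^2$.

For fixed $(y,y^R)$, $A$ is a function of $(x^L,y^L)$ in $\mathcal F_\ell$, and its interactions are those of $F$ in the left group. Apply (iii) to it, take the mean square over $(y,y^R)$, and use (3.8). Treating the right group in the same way, we find
$$\|F\|_{\mathcal S}\le(\eta+C\ell^{-1/2})\|F\|_* .$$
For large $\ell$ the new design therefore has error at most $2\eta$.

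Its number of points is
$$(|X_L|+|X_R|)B^{\ell+\ell_0}+B^{2\ell}\big((\ell_0+1)B^{\ell_0}+q\ell_0B^{\ell_0-1}\big),$$
so its cost is at most
$$\frac{2\kappa(c^*+12B\theta^2)+\theta(q+2B)}{2\kappa+\theta}.$$
This number is at least $2B$ and does not depend on $\eta$. Hence it is at least $c^*$, which means that $c^*\le q+2B+24\kappa B\theta$. Now let $\theta\to0$. ∎

## 4. Good designs for local functionals.

We return to the cube, with $d\ge2$. Fix positive integers $u,\rho,w$, put $B=2^{(d-1)w}$, and let $n$ be large.

A *window* is an index set $W=\{\mathbf j:\mathbf a<\mathbf j\le\mathbf b\}$, where $\mathbf a\ge0$, the entries $a_2,\dots,a_d$ are multiples of $w$, and
$$|\mathbf a|=n+u-(d-1)w,\qquad b_1=a_1+(d-1)w,\qquad b_i=a_i+w\quad(i\ge2).$$
Windows are disjoint, and $|\mathbf a|$ is the same for all of them. The *cells* of $W$ are the boxes of shape $\mathbf a$. Each cell contains $B^2$ boxes of shape $\mathbf b$. The total number of cells of all windows is
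$$N_c=2^{|\mathbf a|}\frac{(n/w)^{d-1}}{(d-1)!}(1+o(1)). \tag{4.1}$$

Put
$$W^\circ=\{\mathbf j:\ \mathbf a+\rho<\mathbf j\le\mathbf b-\rho,\ \ n-u<|\mathbf j|\le n+u\}.$$
For a cell $U$ of $W$, let $f^U$ be the family of restrictions $f_{\mathbf j}|_U$, $\mathbf j\in W^\circ$, with $U$ rescaled to the unit cube. It lies in the orthogonal direct sum $\mathcal X$, over $\mathbf k\in W^\circ-\mathbf a$, of the spaces of step functions of shape $\mathbf k$ with the $L_2$ norm. The space $\mathcal X$ does not depend on $U$, $W$ or $n$.

**Lemma 3.** *There is a function $\omega(\rho)\to0$, depending only on $d$ and $s$, with the following property. Let $L$ be a linear map of rank at most $q$ from $\mathcal X$ to a Hilbert space. For all sufficiently large $n$ there is a design of at most $(q+4B)N_c$ points such that every $f$ vanishing on it satisfies*
$$\Big(2^{-|\mathbf a|}\sum_W\sum_U\|Lf^U\|^2\Big)^{1/2}\le\omega(\rho)\,\|L\|\,2^{-s(n-u)}|f|_s. \tag{4.2}$$

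*Proof.* Identify a step function $\phi$ of shape $\mathbf b-\mathbf a$ with a $B\times B$ matrix. The row is given by the binary digits of the first variable, and the column by those of the other variables. The map
$$\tilde L\phi=L\big((\delta_{\mathbf k}\phi)_{\mathbf k\in W^\circ-\mathbf a}\big)$$
annihilates functions of the row alone and of the column alone. So $\mathcal S=(\ker\tilde L)^\perp$ is a space of the kind considered in Section 3, with dimension at most $q$, and $\|\tilde L\phi\|\le C_w\|L\|\|\Pi\phi\|$.

The parameters are chosen in the following order.

1. Choose an integer $v$ with $2^{d+1-v}B\le1/3$.
2. Choose a small $\eta>0$, and take $\ell$ and $X\subset\Omega_\ell$ from Theorem 3.
3. Choose an integer $h\ge v$ with $\ell2^{d-h}(q+3B)\le B/3$.
4. Choose a large multiple $g\ge h$ of $w$.

Call $W_1,\dots,W_\ell$ a *chain* if $a_i^{(p)}=b_i^{(p+1)}+g$ for all $i\ge2$ and $p<\ell$. Then $a_1^{(p+1)}=b_1^{(p)}+(d-1)g$. The windows fall into $O(n^{d-2})$ maximal progressions with this step, so all but $O(n^{d-2})$ of them can be partitioned into chains. For each remaining window we put the whole grid of shape $\mathbf b$ into the design, which makes its $f^U$ vanish. This takes at most $BN_c/3$ points when $n$ is large.

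*The points of a chain.* Regard $x_p\in Z$ as a string of $(d-1)w$ binary digits, and $y_p\in Z$ as $d-1$ strings $y_{p,2},\dots,y_{p,d}$ of $w$ digits. Define $t=t(\gamma,x,y)$ by the binary expansions
$$t_1=0.\gamma_0\,x_1\,\gamma_1\,x_2\cdots\gamma_{\ell-1}\,x_\ell,\qquad t_i=0.\gamma_{\ell,i}\,y_{\ell,i}\,\gamma_{\ell-1,i}\cdots\gamma_{1,i}\,y_{1,i}\quad(i\ge2).$$
Here $\gamma_0$ has $a_1^{(1)}$ digits and $\gamma_{\ell,i}$ has $a_i^{(\ell)}$ digits. For $1\le p<\ell$ the string $\gamma_{p,i}$ has $g$ digits, and $\gamma_p$ is obtained by interleaving $\gamma_{p,2},\dots,\gamma_{p,d}$ digit by digit. The symbol $\gamma$ stands for all the free strings $\gamma_0,\gamma_{p,i}$.

For each $p$, the values of $(\gamma,x_{<p},y_{>p})$ correspond bijectively to the cells of $W_p$, and $(x_p,y_p)$ specifies a box of shape $\mathbf b^{(p)}$ in that cell. We put into the design the set
$$X_0=\{t(\gamma,x,y):(x,y)\in X,\ \gamma\text{ arbitrary}\},$$
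which has at most $(q+3B)\ell2^{|\mathbf a|}$ points.

*Reduction to Section 3.* Put $c_{p-1}=a_1^{(p)}-(d-1)h$ for $1\le p\le\ell$, and $c_\ell=\infty$. Fix $p$ and write $\mathbf a,\mathbf b$ for the corners of $W_p$. We divide the indices $\mathbf j$ with $c_{p-1}<j_1\le c_p$ into five classes, where $i$ ranges over $2,\dots,d$.

- (A) Some $j_i\le a_i-h$.
- (B) All $j_i>a_i-h$, and some $j_i>b_i+g$.
- (C) All $j_i\in(a_i-h,b_i+g]$, and $j_1\le a_1$.
- (D) All $j_i\in(a_i-h,b_i+g]$, $j_1>a_1$, and some $j_i\le a_i-v$.
- (E) All $j_i\in(a_i-v,b_i+g]$, and $j_1>a_1$.

Classes (A) and (D) can be removed with few extra points, for the following reason. Suppose $k_1\le c_p$ and $0\le k_i\le a_i-h'$, where $h'\le h$. Then $\lfloor t(\gamma,x,y)\rfloor_{\mathbf k}$ does not depend on the last $h'$ digits of $\gamma_{p,i}$, since these are cut off in both $t_1$ and $t_i$.

By (2.2), the sum of the $f_{\mathbf j}$ over class (A) is
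$$(I_{c_p}-I_{c_{p-1}})\otimes\Big[I-\bigotimes_{i\ge2}(I-I_{a_i-h})\Big]f .$$
This is a signed sum of at most $2^d$ terms $I_{\mathbf k}f$, each either zero or of the kind just described with $h'=h$. We add the sets $\lfloor X_0\rfloor_{\mathbf k}$ to the design, so that the sum vanishes on $X_0$. For all $p$ together this takes at most $\ell2^{d-h}|X_0|$ points, hence at most $B/3$ points per cell.

The sum over class (D) is
$$(I_{c_p}-I_{a_1})\otimes\Big[\bigotimes_{i\ge2}(I_{b_i+g}-I_{a_i-h})-\bigotimes_{i\ge2}(I_{b_i+g}-I_{a_i-v})\Big]f .$$
After cancellation of the two terms with all $k_i=b_i+g$, it is a signed sum of at most $2^{d+1}$ terms $I_{\mathbf k}f$, each either zero or of the above kind with $h'=v$. Moreover, $\lfloor t\rfloor_{\mathbf k}$ now depends only on $(\gamma,x_{\le p},y_{\ge p})$, so it takes at most $2^{-v}B^22^{|\mathbf a|}$ values. We add all of them, again at most $B/3$ points per cell. The design is now complete and has at most $(q+4B)N_c$ points.

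Let $e_p$ and $r_p$ be the sums of the $f_{\mathbf j}$ over classes (E) and (B). Let $F^\gamma(x,y)$ be the value at $t(\gamma,x,y)$ of the sum of all terms with $j_1\le c_0$ and all terms of classes (C) and (E), for every $p$.

The terms with $j_1\le c_0$ do not depend on $x$. For a given $p$, those of classes (C) and (E) depend only on $(\gamma,x_{\le p},y_{\ge p})$, and those of class (C) do not depend on $x_p$. Therefore $F^\gamma\in\mathcal F_\ell$, and its $p$th interaction is that of $e_p$. If $f$ vanishes on the design, then $F^\gamma=-\sum_pr_p$ on $X$.

Let $\nu$ be the distribution of $t(\gamma,x,y)$ for uniformly distributed $\gamma,x,y$. For a cell $U$ of $W_p$, let $\phi_U$ be the matrix of the values $e_p(t(\gamma,x,y))$ in $U$. Applying (3.1) to $F^\gamma$ and taking the mean square over $\gamma$, we get
$$\Big(2^{-|\mathbf a|}\sum_{p,U}\|\Pi\phi_U\|^2\Big)^{1/2}\le\eta\Big(\sum_p\|e_p\|_\nu^2\Big)^{1/2}+C'_X\Big(\sum_p\|r_p\|_\nu^2\Big)^{1/2}. \tag{4.3}$$

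Each cell of $W_p$ has $\nu$-measure $2^{-|\mathbf a|}$, and a box of shape $\mathbf j\ge\mathbf a-k$ meets at most $2^{dk}$ cells. For such $\mathbf j$,
$$\|f_{\mathbf j}\|_\nu\le2^{dk/2}\,2^{-s|\mathbf a|}\,2^{-\sigma(|\mathbf j|-|\mathbf a|)}\beta_{\mathbf j}.$$
In class (E) we may take $k=v$. In class (B) we may take $k=dh$, and there $|\mathbf j|-|\mathbf a|>g-2dh$.

Distinct windows have distinct corners $\mathbf a$, so Young's inequality allows us to sum the squares of (4.3) over all chains. The result is
$$\Big(2^{-|\mathbf a|}\sum_{W,U}\|\tilde L\phi_U\|^2\Big)^{1/2}\le(C\eta+\varepsilon_g)\,\|L\|\,2^{-s(n-u)}|f|_s. \tag{4.4}$$
Here $C$ is independent of $\eta,\ell,h,g,n$. The number $\varepsilon_g$ is independent of $n$ and tends to zero as $g\to\infty$ with the earlier parameters fixed. Thus $C\eta+\varepsilon_g$ can be made as small as we wish.

*Comparison of $\tilde L\phi_U$ with $Lf^U$.* Let $\tau_U$ be the vector formed by the digits of $t(\gamma,x,y)$ beyond position $\mathbf b$, with $x_{>p}$ and $y_{<p}$ replaced by zeros. It depends only on the cell $U$. Put $\tilde f_{\mathbf k}(t)=f_{\mathbf k}(\lfloor t\rfloor_{\mathbf b}+\tau_U)$ for $t\in U$. Then $\phi_U$ is the rescaled restriction to $U$ of $\tilde e=\sum_{\mathbf k\in(E)}\tilde f_{\mathbf k}$.

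Let $\mathbf j\in W^\circ$, and note that $\mathbf j$ belongs to class (E). We use three facts.

- If $\mathbf k\le\mathbf b$, then $\tilde f_{\mathbf k}=f_{\mathbf k}$.
- If some $k_i<j_i$, then $\delta_{\mathbf j}\tilde f_{\mathbf k}=0$, because on each cell $\tilde f_{\mathbf k}$ does not depend on the $j_i$th digit of $t_i$.
- If $\mathbf k\ge\mathbf j$, then $\|\delta_{\mathbf j}\tilde f_{\mathbf k}\|\le3^d2^{|\mathbf k-\mathbf j|/2}\|f_{\mathbf k}\|$. Indeed, for $\mathbf j-1\le\mathbf j'\le\mathbf j$, the value of $I_{\mathbf j'}\tilde f_{\mathbf k}$ on a box of shape $\mathbf j'$ is one of the values of $f_{\mathbf k}$ on that box.

It follows that
$$2^{s|\mathbf j|}\|\delta_{\mathbf j}\tilde e-f_{\mathbf j}\|\le3^d\sum_{\mathbf k\ge\mathbf j,\ |\mathbf k-\mathbf j|>\rho}2^{-\sigma|\mathbf k-\mathbf j|}\beta_{\mathbf k}.$$
Put $\omega_0(\rho)=3^d\sum_{\mathbf k\ge0,\,|\mathbf k|>\rho}2^{-\sigma|\mathbf k|}$. By Young's inequality, the left sides of (4.2) and (4.4) differ by at most $\omega_0(\rho)\|L\|2^{-s(n-u)}|f|_s$. Choosing $\eta$ and $g$ with $C\eta+\varepsilon_g\le\omega_0(\rho)$ proves the lemma with $\omega=2\omega_0$. ∎

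## 5. Quadrature and the low frequencies.

The pieces $f_{\mathbf j}$ are not orthogonal, and many small pieces can add up to a large error at a low frequency. Käßemodel, Neumayer and Ullrich [9] overcome this by grouping the indices into Whitney blocks and integrating each block with a digital net; see also Dũng [8]. We use their device to prove the variant that we need.

Let $E_j$ be the operator of averaging over dyadic intervals of length $2^{-j}$, with $E_{-1}=0$, and put $\Delta_j=E_j-E_{j-1}$. The tensor products $\Delta_{\mathbf h}$ are the mutually orthogonal Haar projections. We have $\Delta_{\mathbf h}f_{\mathbf j}=0$ unless $\mathbf h\le\mathbf j$.

We use the existence of nets in base 2 in the following form [15, Chapter 4]. There is a $t=t(d)$ such that, for every $n\geq0$, some list of $2^{n+t}$ points has exactly $2^t$ points in every box of volume $2^{-n}$. We call it a net of level $n$.

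**Lemma 4.** *There are designs $Y_n$, $n\ge1$, of at most $C2^nn^{d-1}$ points with the following property. If $f$ vanishes on $Y_n$, then $f_{\mathbf j}=0$ for $|\mathbf j|\le n$. Moreover, for every sum $P$ of distinct Haar projections and every $\varepsilon>0$,*
$$\|Pf\|\le\varepsilon2^{-sn}|f|_s+C_\varepsilon\Big(\sum_{\mathbf j}\|Pf_{\mathbf j}\|^2\Big)^{1/2}.$$
*The constants are independent of $n$, $P$ and $f$.*

*Proof.* We include in $Y_n$ all grids of shape $\mathbf j$ with $|\mathbf j|=n$, which gives the first assertion.

For $h,l\ge0$ let $c_l(h)=2^l\lceil(h+1)/2^l\rceil-1$. The integer intervals $J_l(h)=[c_l(h),c_{l+1}(h))$ partition $[h,\infty)$. Each of them is empty or has the form $[2^lk-1,2^l(k+1)-1)$ with $k\ge1$. Thus $\{\mathbf j\ge\mathbf h\}$ is partitioned by the products $\prod_iJ_{l_i}(h_i)$.

The *type* $\tau$ of such a product consists of the first index $i^*$ at which $l_i$ is maximal, together with the numbers $l_i$ for $i\ne i^*$. Put $S=S_\tau=\prod_{i\ne i^*}2^{l_i}$, and note that $\sum_\tau S_\tau^{-\alpha}<\infty$ for every $\alpha>0$.

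Within a type, $l_{i^*}$ runs through all integers from some $l^*\ge\max_{i\ne i^*}l_i$ on. So the products of type $\tau$ form a *column*
$$Z_\tau(\mathbf h)=\prod_{i\ne i^*}J_{l_i}(h_i)\times[c,\infty),\qquad c=c_{l^*}(h_{i^*}).$$
We ignore empty columns. If $c$ is less than $c^0=n-\sum_{i\ne i^*}\max J_{l_i}(h_i)$, we replace it by $c^0$, which removes only indices with $f_{\mathbf j}=0$. Writing $f_Z=\sum_{\mathbf j\in Z}f_{\mathbf j}$, we obtain
$$\|Pf\|\le\sum_\tau\|PG_\tau\|,\qquad G_\tau=\sum_{\mathbf h}\Delta_{\mathbf h}f_{Z_\tau(\mathbf h)} .$$
A column has at most $S$ indices with a given value of $|\mathbf j|$. Hence
$$\|PG_\tau\|\le S^{1/2}\sum_{k\ge1}\Big(\sum_{|\mathbf j|=n+k}\|Pf_{\mathbf j}\|^2\Big)^{1/2}. \tag{5.1}$$

For large $S$ we use a different bound. Fix $\vartheta$ with $1/(2s)<\vartheta<1$, and put $n'=n+\lceil\vartheta\log_2S\rceil$. Let $\mathbf z$ denote the least element of a column $Z$. For every column of type $\tau$ with $|\mathbf z|\le n'$, we add to $Y_n$ the points needed to make $f_Z$ vanish on a net of level $n'$. By (2.2), $2^{d+t+n'}$ points suffice.

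Let us count these columns. They have $2^{l_i}\le n'+1$ for $i\neq i^*$, which forces $n'\le Cn$, and there are at most $(n'+1)^{d-1}/S$ possible cross-sections. For a given cross-section, $c$ lies in $[c^0,c^0+2(d-1)2^{l^*}]$, and it equals $c^0$ or is congruent to $-1$ modulo $2^{l^*}$. So it takes at most $2d$ values. The number of added points is therefore at most $C2^nn^{d-1}\sum_\tau S_\tau^{\vartheta-1}$, as required.

We claim that every column of type $\tau$ satisfies
$$\|E_{\mathbf z}f_Z\|\le2\sum_{\mathbf j\in Z,\ |\mathbf j|>n'}2^{(|\mathbf j|-n')/2}\|f_{\mathbf j}\|. \tag{5.2}$$
This is trivial if $|\mathbf z|>n'$. Otherwise let $A$ be the operator that averages over the net points in each box of shape $\mathbf z$, so that $Af_Z=0$. For $\mathbf j\in Z$ with $|\mathbf j|\le n'$ we have $Af_{\mathbf j}=E_{\mathbf z}f_{\mathbf j}$. For $|\mathbf j|>n'$, a box of shape $\mathbf j$ holds at most a fraction $2^{-n'}$ of the net, so $\|Af_{\mathbf j}\|^2\le2^{|\mathbf j|-n'}\|f_{\mathbf j}\|^2$. This proves (5.2).

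If $Z=Z_\tau(\mathbf h)$, then $\mathbf h\le\mathbf z$ and $\Delta_{\mathbf h}f_Z=\Delta_{\mathbf h}E_{\mathbf z}f_Z$. An index $\mathbf j$ with $|\mathbf j|>n'$ lies in at most $2d+|\mathbf j|-n'$ distinct columns of type $\tau$. By (5.2) and the Cauchy–Schwarz inequality,
$$\|G_\tau\|^2\le\sum_Z\|E_{\mathbf z}f_Z\|^2\le CS2^{-2sn'}\sum_Z\ \sum_{\mathbf j\in Z,\,|\mathbf j|>n'}2^{-\sigma(|\mathbf j|-n')}\beta_{\mathbf j}^2\le CS^{1-2s\vartheta}2^{-2sn}|f|_s^2 .$$

Since $2s\vartheta>1$, all types outside a finite set independent of $n$ contribute together at most $\frac\varepsilon22^{-sn}|f|_s$. For the remaining types we use (5.1). Its terms with $k>k_0$ contribute at most $\frac\varepsilon22^{-sn}|f|_s$ in total when $k_0$ is large. The terms with $k\le k_0$ are bounded by the Cauchy–Schwarz inequality. ∎

## 6. Designs for hyperbolic crosses.

*Proof of Theorem 2.* Let $2^n\le r<2^{n+1}$ and normalize $|f|_s=2^{sn}$, so that
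$$\sum_{|\mathbf j|\ge n+k}\|f_{\mathbf j}\|^2\le2^{-2sk}.$$
It suffices to obtain $\|P_{\Lambda_r}f\|\le C\varepsilon$ with $(1+C\varepsilon)N(r)$ points, where $C$ depends only on $d$ and $s$. We choose parameters $u_0,u,M,\rho,w$ in this order and then let $r$ be large. Constants written $C_u$ may depend on $u$, but not on the later parameters.

*Low and high indices.* Choose $u_0$ so that $|Y_{n-u_0}|\le\varepsilon N(r)$ for large $r$, and include $Y_{n-u_0}$ in the design. For $u\ge u_0$ put
$$D=(2d+1)u,\qquad P=\sum_{|\mathbf h|\le n-D}\Delta_{\mathbf h}.$$
By Lemma 4, $f_{\mathbf j}=0$ for $|\mathbf j|\le n-u$, and
$$\|Pf\|\le\varepsilon+C_02^{-su}+C_0\Big(\sum_{n-u<|\mathbf j|\le n+u}\|Pf_{\mathbf j}\|^2\Big)^{1/2}, \tag{6.1}$$
with $C_0$ independent of $u$.

If $|\mathbf h|>n-D$ and $k>-u$, there are at most $(k+D)^{d-1}$ indices $\mathbf j\ge\mathbf h$ with $|\mathbf j|=n+k$. Therefore
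$$\Big\|(I-P)\sum_{|\mathbf j|=n+k}f_{\mathbf j}\Big\|^2\le(k+D)^{d-1}\sum_{|\mathbf j|=n+k}\|f_{\mathbf j}\|^2 . \tag{6.2}$$
This holds equally for arbitrary step functions of shapes $\mathbf j$ in place of the $f_{\mathbf j}$.

Fix $u$ so large that $2^{-u}$, $C_02^{-su}$ and $\sum_{k>u}(k+D)^{(d-1)/2}2^{-sk}$ are all at most $\varepsilon$. Then the function
$$g=(I-P)\sum_{n-u<|\mathbf j|\le n+u}f_{\mathbf j}$$
satisfies
$$\|g\|\le C_u,\qquad\|P_{\Lambda_r}f\|\le\|Pf\|+\varepsilon+\|P_{\Lambda_r}g\| . \tag{6.3}$$

*Indices near the boundary of a window.* We use the windows of Section 4 with $\rho\ge(4d+4)u$. Let $n-u<|\mathbf j|\le n+u$. Then $\mathbf j$ lies in some $W^\circ$ provided that $j_1\ge(d-1)w$ and each of $j_2,\dots,j_d$ is farther than $\rho+2u$ from the multiples of $w$.

For each $\mathbf j$ in this range that lies in no $W^\circ$, we include the grid of shape $\mathbf j$, so that $f_{\mathbf j}=0$. This takes at most $C2^u(\rho/w+o(1))N(r)$ points, which is at most $\varepsilon N(r)$ for large $w$ and $r$.

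Now $g=\sum_Wg_W$, where $g_W=(I-P)\sum_{\mathbf j\in W^\circ}f_{\mathbf j}$. A Haar index $\mathbf h$ occurring in $g_W$ satisfies $\mathbf h\le\mathbf j$ and $|\mathbf j-\mathbf h|<D+u\le\rho/2$ for some $\mathbf j\in W^\circ$. Hence
$$\mathbf a+\rho/2<\mathbf h\le\mathbf b-\rho . \tag{6.4}$$
In particular the $g_W$ are orthogonal. Also, the Haar projections involved act within cells, so the rescaled restriction $G_U$ of $g_W$ to a cell $U$ is a linear function of $f^U$. This linear map is the same for all $U$, $W$ and $n$, and by (6.2) its norm is at most $C_u$.

*The local functionals.* Let $\partial=[0,1)^d\setminus[2^{-2u},1)^d$, and put $\zeta=\varepsilon/C_u$ with $C_u$ from (6.3). Choose $M$ so that for each $\theta\in[0,1)^d$ there is a trigonometric polynomial $p_\theta$, of degree at most $M$ in each variable, with
$$|p_\theta|\le1,\qquad|p_\theta(\xi)-e^{-2\pi i\theta\cdot\xi}|\le\zeta\quad\text{for }\xi\in[0,1)^d\setminus\partial . \tag{6.5}$$
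To obtain it, extend each factor of the exponential from $[2^{-2u},1]$ to a periodic function by linear interpolation, and take Fejér means. The extensions are uniformly Lipschitz, so one $M$ serves for all $\theta$.

Put $R=r2^{-|\mathbf a|}$, so that $2^{-u}B\le R<2^{1-u}B$. With $\langle k\rangle=\max(1,|k|-M-1)$, let
$$\mathcal K=\Big\{\kappa\in\mathbb Z^d:\ \prod_i\langle\kappa_i\rangle\le R,\quad\langle\kappa_i\rangle\le2^w\text{ for }i\ge2\Big\}.$$
We apply Lemma 3 to the map $L$ that assigns to $f^U$ the following three items, where $\mathbf e_i$ are the unit coordinate vectors.

1. The rescaled restrictions to $U$ of $E_{\mathbf j-2u\mathbf e_i}f_{\mathbf j}$, for $\mathbf j\in W^\circ$ and $1\le i\le d$.
2. The function $1_\partial G_U$.
3. The Fourier coefficients $\hat G_U(\kappa)$, $\kappa\in\mathcal K$.

For fixed parameters only finitely many sets $\mathcal K$ occur as $r$ varies, so the lemma applies for all large $r$. Since $\|L\|\le C_u$, the left side $\mathcal E$ of (4.2) satisfies
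$$\mathcal E\le C_u\,\omega(\rho). \tag{6.6}$$

*The number of points.* By (6.4), every Haar function occurring in $G_U$ is supported either in $\partial$ or in its complement. Among those of a given shape, a fraction at most $d2^{-2u}$ is supported in $\partial$. Thus $N_c$ times the rank of the first two items is at most
$$2d\,2^{-2u}\sum_{|\mathbf j|\le n+u}2^{|\mathbf j|}\le C2^{-u}N(r)\le C\varepsilon N(r).$$

The third item has real rank at most $|\mathcal K|$, because $G_U$ is real and $\mathcal K=-\mathcal K$. Given $\kappa_2,\dots,\kappa_d$, there are at most $2R/\prod_{i\ge2}\langle\kappa_i\rangle+2M+3$ choices of $\kappa_1$. For large $w$, therefore,
$$|\mathcal K|+4B\le2R\,(2w\log2+2M+5)^{d-1}+C_MB\le(1+\varepsilon)\,2^dR\,(w\log2)^{d-1}.$$
By (4.1), $N_c\,2^dR\,(w\log2)^{d-1}\sim N(r)$. So the whole design has at most $(1+C\varepsilon)N(r)$ points.

*The term $Pf$.* Suppose $\mathbf h\le\mathbf j$, $|\mathbf h|\le n-D$ and $|\mathbf j|>n-u$. Then $h_i<j_i-2u$ for some $i$. For $\mathbf j\in W^\circ$ this gives $\|Pf_{\mathbf j}\|^2\le\sum_i\|E_{\mathbf j-2u\mathbf e_i}f_{\mathbf j}\|^2$. By (6.1),
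$$\|Pf\|\le2\varepsilon+C_0\mathcal E . \tag{6.7}$$

*The term $P_{\Lambda_r}g$.* In one variable,
$$\|\Phi_l\Delta_h\|\le C2^{-|l-h|/2}.$$
This is trivial for $h=0$. For $h\ge1$ and $\phi=\Delta_h\phi$, the Fourier coefficients factor as $\hat\phi(k)=c(k)\psi(k)$. Here $c$ has period $2^{h-1}$, and $|c|^2$ sums to $\|\phi\|^2$ over a period. The normalized Fourier transform $\psi$ of the Haar function satisfies $|\psi(k)|\le C\min(|k|2^{-h},2^h/|k|)$. Summing over the frequencies of $\Phi_l$ gives the bound.

Put $\Phi_W=\sum_{\mathbf l\in W}\Phi_{\mathbf l}$. These projections are mutually orthogonal. By (6.4) and Young's inequality,
$$\Big\|g-\sum_W\Phi_Wg_W\Big\|\le C2^{-\rho/8}\|g\| . \tag{6.8}$$

Fix $W$, and let $k\in\Lambda_r$ be a frequency of $\Phi_W$, so that $2^{a_i}\le|k_i|<2^{b_i}$. Write $k_i=2^{a_i}(\kappa_i+\theta_i)$, where $\kappa\in\mathbb Z^d$ and $\theta$ belongs to the grid of shape $\mathbf a$. If $\max_i|\kappa'_i-\kappa_i|\le M$, then $\langle\kappa_i'\rangle\le|k_i|2^{-a_i}$ for all $i$, and so $\kappa'\in\mathcal K$.

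Let the lower corner of $U$ be $(2^{-a_i}z_{U,i})_i$, and set
$$G_\theta=2^{-|\mathbf a|}\sum_Ue^{-2\pi i\theta\cdot z_U}G_U .$$
Integrating cell by cell, we find
$$\hat g_W(k)=\int_{[0,1)^d}G_\theta(\xi)\,e^{-2\pi i\theta\cdot\xi}\,e^{-2\pi i\kappa\cdot\xi}\,d\xi .$$
The $\kappa$th Fourier coefficient of $p_\theta G_\theta$ involves only the projection $P_{\mathcal K}G_\theta$ of $G_\theta$ onto the frequencies in $\mathcal K$. By (6.5), the $\ell_2$ norm of the numbers $\hat g_W(k)$ belonging to a given $\theta$ is at most
$$\|P_{\mathcal K}G_\theta\|+\zeta\|G_\theta\|+2\|1_\partial G_\theta\| .$$

For every bounded linear operator $A$ on $L_2$, the discrete Parseval identity gives $\sum_\theta\|AG_\theta\|^2=2^{-|\mathbf a|}\sum_U\|AG_U\|^2$. Summing over $\theta$ and $W$, we obtain
$$\Big\|P_{\Lambda_r}\sum_W\Phi_Wg_W\Big\|\le3\mathcal E+\zeta\|g\|\le3\mathcal E+\varepsilon . \tag{6.9}$$

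Combining (6.3) and (6.6)–(6.9) yields
$$\|P_{\Lambda_r}f\|\le4\varepsilon+(C_0+3)\,C_u\,\omega(\rho)+C_u2^{-\rho/8}.$$
The right side does not involve $w$, and it is at most $5\varepsilon$ for large $\rho$. Having fixed $\rho$, we take $w$ large enough for the two counts of points above. This proves Theorem 2, and with it Theorem 1. ∎

## 7. Remarks.

Theorem 1 is asymptotic, with $d$ and $m$ fixed. We do not claim equality in the lower bounds for any finite $N$. The proof of Theorem 3 uses a random choice and an infimum, and we have obtained neither explicit designs nor an estimate of $\varepsilon_N$. We also make no assertion about the Hammersley points proposed in [13].

The data have been assumed exact throughout. The argument relies on exact cancellations, both along the alternating paths of Section 3 and in the removal of classes (A) and (D) in Section 4. It would be of interest to know how fast the variance of observational noise must decrease with $N$ for the conclusion of Theorem 1 to persist.
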